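# Large time dynamics of the spherical $p=2$ spin glass of finite size at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin dynamics of the spherical $p=2$ spin glass with $N$ spins and GOE couplings, at times $N^{2/3}t$. Fyodorov, Perret and Schehr described this regime at zero temperature. We prove two results at positive temperature. First, after a quench from infinite temperature into the critical window $T=1+O(N^{-1/3})$, the edge modes converge to the solution of a stochastic Volterra equation built on the Airy$_1$ point process. This gives the limits of the correlation function and of the time-integrated energy and response. Second, we find the logarithmic asymptotics of the disorder averaged stationary correlation function for all $0<T\le1$, in an explicit range of late times. At $T=1$, for $t\to\infty$ with $\ln t=o(N)$, the averaged stationary correlation and response are $N^{-1/3}t^{-2+o(1)}$ and $N^{-1}t^{-3+o(1)}$, although a typical sample decorrelates faster than any power of $t$.

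## 1. Introduction and model

The dynamics of a fully connected spin glass is usually solved by first sending the number of spins $N$ to infinity. A finite sample eventually departs from this solution, and its later evolution depends on the particular couplings. The spherical two-spin model [1] is the simplest setting in which to follow this evolution.

The model has Hamiltonian $H=-\frac12\,s\cdot Js$ on the sphere $|s|^2=N$. The matrix $J$ belongs to the Gaussian Orthogonal Ensemble (GOE), with variances $(1+\delta_{ij})/N$ and eigenvalues $\lambda_1>\dots>\lambda_N$. The critical temperature is $T_c=1$. The Langevin equation is
$$ds=\Pi_s(Js+h)\,d\tau+\sqrt{2T}\,\Pi_s\circ d\mathcal W,\tag{1}$$
where $\Pi_s$ projects onto the tangent space, $\mathcal W$ is a Brownian motion and $h$ is an infinitesimal field. Brackets denote the average over the noise and the initial condition. An overline and $\mathbb P$ refer to the disorder. The correlation and response functions are
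$$C(\tau,\tau')=\frac1N\langle s(\tau)\cdot s(\tau')\rangle,\qquad R(\tau,\tau')=\frac1N\sum_i\frac{\delta\langle s_i(\tau)\rangle}{\delta h_i(\tau')}\Big|_{h=0}.$$

The infinite system was solved by Cugliandolo and Dean [2], and treated rigorously in [3]. For finite $N$ and $T=0$, Fyodorov, Perret and Schehr (FPS) [4] found a crossover at $\tau\sim N^{2/3}$, beyond which self-averaging fails and disorder averages decay with new exponents. In their stationary regime the correlation equals one, and the averaged response decays with exponent $2$. The zero temperature analysis was continued in [5, 6].

FPS left open the finite size autocorrelation at $T>0$. Rodgers and Moore [7] had argued that it reflects activation over a barrier proportional to $\lambda_1-\lambda_2$.

The closest results at criticality are recent. Du and Huang [8] expressed the critical equilibrium overlap through the Airy$_1$ process. Two OpenAI preprints [9] concern heat-bath dynamics of the Ising Sherrington–Kirkpatrick model at $T=1$ exactly. According to their abstracts, the quench and stationary autocorrelations converge on the scale $N^{2/3}$, and the stationary limit is random and tends to zero. No rate of decay is stated there. The existence of a random critical limit is therefore not a new phenomenon.

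Here we obtain, for the spherical model, a closed equation for the limit in the whole critical window. Our main result is the exact late time exponents of the disorder averages. The proofs do not use [8, 9].

## 2. Summary of main results

Put $\tau=N^{2/3}t$ and
$$a_i=N^{2/3}(2-\lambda_i),\qquad A=\operatorname{diag}(a_i),\qquad n=\frac{N^{1/3}}T,\qquad b_N=n-N^{1/3}.\tag{2}$$
Let $\sqrt T N^{1/3}x_i$ be the projection of $s$ on the $i$-th eigenvector. At $h=0$, equation (1) becomes
$$dx=-\Pi_xAx\,dt+\sqrt2\,\Pi_x\circ dB,\qquad |x|^2=n.\tag{3}$$
The rescaled correlation, response and excess energy are
$$c_N(t,t')=nC=\sum_i\langle x_i(t)x_i(t')\rangle,\qquad r_N=NR,\qquad \varepsilon_N=N^{2/3}\Big(\frac{\langle H\rangle}N+1-\frac T2\Big)=\frac{\langle x\cdot Ax\rangle-N}{2n}.\tag{4}$$

### 2.1. The crossover

The points $a_i$ converge jointly in law to the reflected Airy$_1$ points $a_1^\infty<a_2^\infty<\cdots$ [10]. We show in the Appendix that $S_N(\zeta)=N^{1/3}-\sum_j(a_j+\zeta)^{-1}$ converges with them to
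$$S(\zeta)=\lim_{m\to\infty}\Big[\sqrt{\mathrm im}+\sum_j\Big(\frac1{a_j^\infty+\mathrm im}-\frac1{a_j^\infty+\zeta}\Big)\Big].\tag{5}$$
Given $b\in\mathbb R$, define $u$ and $k_i^\infty$ by
$$\int_0^\infty e^{-2zt}u(t)\,dt=\frac1{b+S(z)}\quad(z\text{ large}),\qquad k_i^\infty(t)=\int_0^te^{-2a_i^\infty(t-v)}u(v)\,dv.\tag{6}$$

**Theorem 1.** *Let $b_N\to b\in\mathbb R$, and let $s(0)$ be uniform on the sphere and independent of $J$. For almost every $(a_i^\infty)$, the system*
$$\begin{aligned}y_i(t)&=\int_0^te^{-a_i^\infty(t-v)}\sqrt{2G(v)}\,dB_i(v),\\ G(t)&=u(t)+\sum_i\int_0^tk_i^\infty(t-v)\sqrt{8G(v)}\,y_i(v)\,dB_i(v)\end{aligned}\tag{7}$$
*has a unique adapted solution with $G\ge0$ and $G-u$ continuous on $[0,\infty)$. This solution has $G>0$. Any finite set of modes $x_i$ converges in law to $X_i=y_i/\sqrt G$, locally uniformly on $(0,\infty)$. For finitely many pairs $0<t'<t$, jointly in law over the disorder,*
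$$\begin{aligned}c_N(t,t')&\to\sum_i\langle X_i(t)X_i(t')\rangle,\\ \int_0^{t'}r_N(t,v)\,dv&\to\frac1{\sqrt2}\sum_i\langle X_i(t)B_i(t')\rangle,\\ \int_{t'}^t\varepsilon_N(v)\,dv&\to-\frac14\Big\langle\ln\frac{G(t)}{G(t')}\Big\rangle.\end{aligned}\tag{8}$$
*Both series converge absolutely.*

The process $G$ takes the place of the function $g_N$ of FPS, which encodes the Lagrange multiplier. In the critical window the thermal noise survives in the limit.

### 2.2. Late times

Letting $t'\to\infty$ at fixed $N$ and fixed lag gives the stationary functions $c_N(t)$ and $r_N(t)$. This is the counterpart of regime III of [4]. Write $v_\pm=\max(\pm v,0)$, and for $t>1$ define $\Lambda$ by
$$\mathcal B(\Lambda)=\ln t,\qquad \mathcal B(L)=\frac12\int_0^L(b_N+\sqrt v)_+\,dv.\tag{9}$$

**Theorem 2.** *Let $T=T_N>0$ and $t=t_N$ satisfy, as $N\to\infty$,*
$$\Lambda\to\infty,\qquad \Lambda=o(N^{2/3}),\qquad (b_N)_-=O\big((\ln t)^{1/3}\big).\tag{10}$$
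*The last condition is automatic for $T\le1$. Then, for every fixed $k\ge0$,*
$$\overline{c_N(t)}=\big(1+(b_N)_+\big)\,e^{-(\frac23+o(1))\Lambda^{3/2}},\qquad \mathbb P\big(c_N(t)>t^{-k}\big)=e^{-(\frac23+o(1))\Lambda^{3/2}}.\tag{11}$$

**Corollary 3.** *(a) Let $t\to\infty$ with $\ln t=o(N)$. If $b_N$ is bounded, in particular if $T=1$, then*
$$\overline{c_N(t)}=t^{-2+o(1)},\qquad \overline{r_N(t)}=t^{-3+o(1)}.\tag{12}$$
*More generally, if $b_N/(\ln t)^{1/3}\to\kappa\in\mathbb R$, the two exponents are $\alpha$ and $\alpha+1$, where*
$$\alpha=\tfrac23w^3,\qquad w\text{ the largest real root of }\ 2w^3+3\kappa w^2+\kappa_-^3=6.\tag{13}$$

*(b) For fixed $0<T<1$ and $N^{1/3}\ll\ln t\ll N$, the stationary correlation satisfies*
$$\ln\overline{C}\sim-\frac2{3\sqrt N}\Big(\frac{2T\ln t}{1-T}\Big)^{3/2}.\tag{14}$$

Part (b) is a rigorous form of the activation picture of [7]. The mechanism behind (12) differs from that at $T=0$, where the averages are dominated by small gaps. At $T=1$ they are dominated by samples whose top eigenvalue has detached from the edge. The event $a_1\approx-L$ has probability about $e^{-2L^{3/2}/3}$ and creates a barrier $L^{3/2}/3$. The exponent $2$ is the ratio of these two constants.

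## 3. Dynamics after a critical quench

By Lemma A of the Appendix, it suffices to prove Theorem 1 along a fixed sequence of spectra with the properties listed there. In this section $N$ is large, $t\le t_*$, and $\|\cdot\|_p$ refers to the thermal average. Constants may depend on the sequence, on $t_*$ and on $p$, but not on $N$.

### 3.1. Lagrange multiplier and energy density

Let $\xi$ be a standard Gaussian vector, and solve
$$dy=-Ay\,dt+\sqrt{2G}\,dB,\qquad G=|y|^2/n,\qquad y(0)=\sqrt{2/n}\;\xi.\tag{15}$$
By Itô's formula, $x=y/\sqrt G$ solves (3) from the uniform law, and
$$d\ln G=-\tfrac2n(x\cdot Ax-N+2)\,dt+\tfrac{\sqrt8}n\,x\cdot dB.$$
Hence $G$ never vanishes, and
$$\int_{t'}^t\varepsilon_N\,dv=-\frac14\Big\langle\ln\frac{G(t)}{G(t')}\Big\rangle-\frac{t-t'}n.\tag{16}$$

Adding $z_0$ to all $a_i$ multiplies $y$ by $e^{-z_0t}$ and leaves $x$ unchanged. The system (7) transforms in the same way. Since $S(z)\to\infty$ as $z\to\infty$, we may assume after such a shift that
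$$a_i\ge1,\qquad a_i\asymp i^{2/3},\qquad 1\le\Phi_N(0)\le C,\qquad\text{where }\ \Phi_N(z)=n-\sum_i\frac1{a_i+z}.\tag{17}$$

The function $\Phi_N$ increases between its poles and has $N$ simple negative zeros. By partial fractions,
$$\frac1{\Phi_N(z)}=\int e^{-2zt}\,U_N(dt),\qquad U_N=\frac{\delta_0}n+u_N(t)\,dt,$$
where $u_N$ is completely monotone and $u_N(0)=2N/n^2$. Put $k_i(t)=\int_{[0,t]}e^{-2a_i(t-v)}U_N(dv)$. Then
$$k_i(0)=1/n,\qquad k_i'=u_N-2a_ik_i,\qquad 2\sum_ik_i=nu_N,$$
the last identity following from the Laplace transform.

**Lemma 4.** *For $t>0$ we have $u_N(t)\to u(t)>0$ and $k_i(t)\to k_i^\infty(t)$. Moreover*
$$u_N+|k_i'|\le\frac C{\sqrt t},\qquad k_i\le C\min\Big(\frac1{\sqrt{a_i}},\frac1{a_i\sqrt t}\Big),\qquad k_i\le k_1\le Ca_ik_i.\tag{18}$$

*Proof.* We have $\Phi_N(z)\ge1+\sum_iz/(a_i(a_i+z))\ge c\min(\sqrt z,n)$. Therefore
$$U_N[0,t]\le e^2/\Phi_N(1/t)\le C(\sqrt t+1/n).$$
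Since $u_N$ decreases and $u_N(0)\le Cn$, this gives $u_N\le Ct^{-1/2}$.

The Laplace transforms converge, so the convex functions $u_N$ converge locally uniformly on $(0,\infty)$. The limit satisfies (6). It is completely monotone and nonzero, hence positive. The kernels converge by dominated convergence.

Next, $1/n\le Ca_i^{-1/2}$, and
$$k_i(t)\le U_N[0,t],\qquad k_i(t)\le e^{-a_it}U_N[0,t]+u_N(t/2)/(2a_i).$$
Use the first bound for $t\le1/a_i$ and the second otherwise. This bounds $k_i$, and then $k_i'$.

Finally, $k_i\le k_1$ is clear. For $t\le1/a_i$ we have $k_i\ge e^{-2}U_N[0,t]\ge e^{-2}k_1$. For larger $t$ we have $a_ik_i\ge c\,u_N(t_*)\ge c'k_1$. ∎

Fix $t$ and put $Z_v=\sum_ik_i(t-v)y_i(v)^2$ for $v\le t$. The identities for $k_i$ show that the drift of $Z$ vanishes:
$$dZ_v=\sqrt{8G}\sum_ik_i(t-v)y_i\,dB_i,\qquad Z_t=G(t).\tag{19}$$
Thus $V=G-u_N$ satisfies
$$V(t)=\frac2n\sum_ik_i(t)(\xi_i^2-1)+\sum_i\int_0^tk_i(t-v)\sqrt{8G}\,y_i\,dB_i.\tag{20}$$
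The mean of this identity is a finite $N$ version of the Volterra equation of [2, 3]. The first term has $L^p$ norm $O(n^{-1/2})$, because $\sum_ik_i^2\le C\sum_i1/a_i\le Cn$.

### 3.2. Bounds uniform in $N$

Put $Q=\sum_iy_i^2/a_i$.

**Lemma 5.** *For every $p\ge2$ and $t_0>0$,*
$$\|V(t)\|_p+\|Q(t)\|_p+\|y_i(t)\|_p\le C,\qquad\|V(t+\delta)-V(t)\|_p\le C\delta^{1/4},\tag{21}$$
$$\|1/G(t)\|_p\le C(t_0)\qquad(t\ge t_0).\tag{22}$$

*Proof.* We have $\|Q(0)\|_p\le C$ and
$$dQ=-2\Phi_N(0)G\,dt+\sqrt{8G}\sum_ia_i^{-1}y_i\,dB_i.$$
Apply the Burkholder–Davis–Gundy (BDG) inequality here and in (20). For $\psi=\|V\|_p^2+\|Q\|_p^2$ it gives
$$\psi(t)\le C+C\int_0^t\|G\|_p\|Q\|_p\,dv\le C+C\int_0^tv^{-1/2}(1+\psi)\,dv.$$
Gronwall's lemma bounds $\psi$, and BDG then bounds $y_i$.

By (18), the increment $d_i(v)=k_i(v+\delta)-k_i(v)$ satisfies both $d_i^2\le Ca_i^{-1}\sqrt{\delta/v}$ and $d_i^2\le C\sqrt{\delta/a_i}$. Also $\sum_ia_i^{-1/2}\le Cn^2$ and $\|GQ\|_{p/2}\le Cv^{-1/2}$ at time $v$. Hence
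$$\|V(t+\delta)-V(t)\|_p^2\le C\sqrt\delta+C\int_0^t\frac{\sqrt\delta\,dv}{\sqrt{v(t-v)}}+C\int_t^{t+\delta}\frac{dv}{\sqrt v}\le C\sqrt\delta.$$

We turn to (22). The negative moments of $Q(0)$ are bounded for large $N$. Indeed, $Q(0)$ is a weighted sum of the $\xi_i^2$, with total weight tending to $2$ and largest weight tending to $0$. By convexity, after normalization its negative moments are at most those of $\chi^2_d/d$, for any fixed $d$.

Fix a large integer $m$, and let $Y=Q+\sum_{i\le m}y_i^2$. Then $Q\le Y\le2a_mQ$. The drift of $Y$ is at least $2(m-\Phi_N(0))G-2a_mY$, and its bracket has density at most $16GY$. So for $m\ge2\Phi_N(0)+16$ the process
$$Y^{-1}\exp\Big(m\int_0^tG/Y\,dv-2a_mt\Big)$$
is a supermartingale. Cauchy–Schwarz and (21) give
$$\Big\langle\exp\Big(\frac m{4a_m}\int_0^{t_*}\frac GQ\,dv\Big)\Big\rangle\le C_m.$$
Since $m/a_m\asymp m^{1/3}$, every exponential moment of $\int_0^{t_*}G/Q\,dv$ is bounded uniformly in large $N$.

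By (18), $Z_v\ge c\,k_1(t-v)Q(v)$. Equation (19) then gives
$$\frac{d[Z]}{Z^2}\le\frac{8Gk_1(t-v)}Z\,dv\le C\,\frac GQ\,dv.$$
Thus $G(t)/Z_0$ is the stochastic exponential of a martingale whose bracket has all exponential moments bounded. Its negative moments are therefore bounded. Since $Z_0\ge c(t_0)Q(0)$, this proves (22). ∎

Let $\sigma_N^M$ be the first time at which $\max(|V|,Q,1/G)\ge M$. We claim that
$$\lim_{M\to\infty}\limsup_N\operatorname{Prob}(\sigma_N^M\le t_*)=0.\tag{23}$$
For $V$ this follows from (21) and Kolmogorov's criterion. The process $Q$ is a positive supermartingale. On $[t_0,t_*]$, Kolmogorov's criterion applies to $1/G$ by (21) and (22). On $[0,t_0]$ we have $G\ge u_N(t_*)-\sup_{[0,t_0]}|V|$, and this supremum is small in probability for small $t_0$ and large $N$. This proves (23).

### 3.3. The limit $N\to\infty$

Run two sizes $N,\tilde N$ with the same $B_i$, marking the second by a tilde. Missing coordinates and kernels are set to zero. Let $|y|_*^2=\sum_ii^{-2/3}y_i^2\asymp Q$, let $\sigma=\sigma_N^M\wedge\sigma_{\tilde N}^M$, and put
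$$\Delta(t)=\big\langle1_{t<\sigma}\big(|V-\tilde V|^2+|y-\tilde y|_*^2\big)\big\rangle.$$
Before $\sigma$, both $G$ and $\tilde G$ are at most $C_Mv^{-1/2}$ at time $v$. Moreover
$$\big|\sqrt G-\sqrt{\tilde G}\big|^2\le\min\big(M|G-\tilde G|^2,|G-\tilde G|\big)\le4M|V-\tilde V|^2+2|u_N-u_{\tilde N}|.$$

Subtract the two equations (20). Up to a factor $\sqrt8$, the integrand is
$$(k_i-\tilde k_i)\sqrt G\,y_i+\tilde k_i\big(\sqrt G-\sqrt{\tilde G}\big)y_i+\tilde k_i\sqrt{\tilde G}\,(y_i-\tilde y_i).$$
Subtract also the Duhamel formulas for (15), and use $\sum_ii^{-2/3}e^{-2a_iv}\le Cv^{-1/2}$. The Itô isometry yields
$$\Delta(t)\le C_M\,e(t)+C_M\int_0^t\big(v^{-1/2}+(t-v)^{-1/2}\big)\Delta(v)\,dv.\tag{24}$$
Here, for $n\le\tilde n$,
$$e(t)=\min\Big(1,\frac1{n\sqrt t}\Big)+\int_0^t\frac{|u_N-u_{\tilde N}|+\sup_ii^{2/3}|k_i-\tilde k_i|^2+\sum_ii^{-2/3}|e^{-a_iv}-e^{-\tilde a_iv}|^2}{\sqrt{t-v}}\,dv,$$
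with the numerator evaluated at $v$.

By Lemma 4 the numerator is at most $Cv^{-1/2}$, and it tends to zero for each $v>0$. So $e$ is bounded and tends to zero for each $t>0$. Hölder's inequality turns (24) into $\Delta^3\le Ce^3+C\int_0^t\Delta^3$. Hence $\Delta(t)\to0$ as $N,\tilde N\to\infty$.

By (23), $V(t)$ and $y(t)$ are Cauchy in probability, the latter in $|\cdot|_*$. By (21), $V$ converges uniformly on $[0,t_*]$ in every $L^p$. By BDG, so does each $y_i$. The bounds (18) and (21) let us pass to the limit in (20). We obtain a solution of (7), and (23) shows that $G>0$.

For uniqueness, let the tilde process be any solution of (7), stopped only when $|\tilde V|\ge M$. The derivation of (24) used the bounds on $Q$ and $1/G$ only for the first process. The function $\Delta$ is still bounded, by the first equation of (7). So every solution equals the limit just constructed.

### 3.4. Response and correlation functions

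A field acts as a shift of the noise. Girsanov's theorem therefore gives
$$\int_0^{t'}r_N(t,v)\,dv=2^{-1/2}\sum_i\langle x_i(t)B_i(t')\rangle.$$
By Lemma 5, each term of the two series in (8) converges, and so does (16). It remains to bound the tails of the series.

Let $F$ be $x_i(t')$ or $B_i(t')$, and let $\sigma$ now be the first zero of $y_i$ after $t'$. Reflecting $B_i$ after $\sigma$ reverses $y_i$ and preserves $G$ and $F$. Thus only the event $\sigma>t$ contributes to $\langle x_i(t)F\rangle$. Optional stopping of the martingale $e^{a_iv}y_i(v)$ gives
$$\langle|y_i(t)|1_{\sigma>t}\rangle=e^{-a_i(t-t')}\langle|y_i(t')|\rangle.$$
By Cauchy–Schwarz and Lemma 5,
$$|\langle x_i(t)F\rangle|\le\langle|y_i(t)|1_{\sigma>t}\rangle^{1/2}\,\big\langle|y_i(t)|F^2/G(t)\big\rangle^{1/2}\le C(t')\,e^{-a_i(t-t')/2}.\tag{25}$$
This is summable uniformly in $N$, which completes the proof of Theorem 1. ∎

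## 4. Late time dynamics in the stationary regime

We return to the unshifted random $a_i$ and write $b=b_N$. Constants no longer depend on the sample.

Let $\mu\propto e^{-x\cdot Ax/2}$ be the Gibbs measure on the sphere. Brackets and norms now refer to $\mu$. The semigroup $P_t$ of (3) has Dirichlet form $\mathcal E(f)=\langle|\nabla f|^2\rangle$, and
$$c_N(t)=\sum_ic^{(i)}(t),\qquad c^{(i)}(t)=\|P_{t/2}x_i\|_2^2.$$
Put
$$L=-a_1,\qquad g=a_2-a_1,\qquad D_j=\frac1{a_j-a_1}\ \ (j\ge2),\qquad W=1+|a_1|+|S_N(\mathrm i)|.$$
By (A1) and (A2) in the Appendix, all moments of $W$ are bounded uniformly in large $N$.

### 4.1. Equilibrium moments

Let $I=\{j\ge2:D_j\le1\}$. We have $\sum_j(1+a_j^2)^{-1}=\operatorname{Im}S_N(\mathrm i)\le W$. Also $D_j\le2W/|a_j+\mathrm i|$ for $j\in I$, and $|a_j|\le W$ otherwise. Comparing $D_j$ with $(a_j+\mathrm i)^{-1}$, we find
$$|I^c|\le2W^3,\qquad\sum_ID_j^2\le4W^3,\qquad n-\sum_ID_j\le b+5W^3.\tag{26}$$

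**Lemma 6.** *For $k\ge1$ and $j\ge2$,*
$$\|x_1^2\|_k\le C_k(b_++W^3),\qquad\|x_j^2\|_k\le\min\big(C_kD_j,\|x_1^2\|_k\big).\tag{27}$$

*Proof.* Given the other coordinates, $(|x_1|,|x_j|)=\rho(\cos\phi,\sin\phi)$. The angle has density proportional to $e^{-x_j^2/2D_j}$ on $[0,\pi/2]$. This density decreases, so $|x_j|$ is stochastically smaller than $|x_1|$. The bound $C_kD_j$ is trivial if $\rho^2\le D_j$. Otherwise it follows by Gaussian integration from $2\phi/\pi\le\sin\phi\le\phi$.

Let $m_k=\langle x_1^{2k}\rangle$. Integrating $x_1^{2k-1}x_j$ by parts along the rotation $x_1\partial_j-x_j\partial_1$ gives
$$\langle x_1^{2k}x_j^2\rangle=D_j\big(m_k-(2k-1)\langle x_1^{2k-2}x_j^2\rangle\big).$$
Using this twice, we get $\langle x_1^{2k}x_j^2\rangle\ge D_jm_k-2kD_j^2m_{k-1}$ for $k\ge2$. Since $x_1^2\le n-\sum_Ix_j^2$, (26) gives
$$m_{k+1}\le(b_++5W^3)m_k+8kW^3m_{k-1}.$$
Hölder's inequality now yields the first bound. ∎

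### 4.2. Relaxation of the modes

We use weak Poincaré inequalities, in the spirit of [11]. Suppose that $\|f\|_2^2\le\Gamma\mathcal E(f)+\delta\|f\|_4^2$ for all smooth $f$ odd in $x_i$. The semigroup preserves oddness and contracts $L^4$. Differentiating $\|P_vx_i\|_2^2$ in $v$ therefore gives
$$c^{(i)}(t)\le(e^{-t/\Gamma}+\delta)\,\|x_i^2\|_2.\tag{28}$$

For $f$ odd in $x_i$, any $j\ne i$ and any $r>0$, we have
$$\langle f^21_{x_i^2\le r}\rangle\le r\,e^{r(a_j-a_i)_+/2}\,\mathcal E(f).\tag{29}$$
To see this, condition on a quarter circle in the $(i,j)$ plane. The arc $x_i^2\le r$ starts at a zero of $f$ and has length at most $\pi\sqrt r/2$. Wirtinger's inequality gives $\int f^2\le r\int f'^2$ on each of its initial segments. The conditional weight is $e^{(a_j-a_i)x_i^2/2}$. If it decreases, write it as a mixture of indicators of initial segments. Otherwise bound it by its extreme values.

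For $i\ge2$, take $j=1$, $v_i=\|x_i^2\|_{4k}$ and $r=\sqrt{tv_i}$. Then (28) applies with $\Gamma=r$ and $\delta=\mu(x_i^2>r)^{1/2}\le(v_i/t)^k$. By (26) and (27), for every $k\ge1$,
$$\sum_{i\ge2}c^{(i)}(t)\le C_kt^{-k}\sum_{i\ge2}v_i^{k+1}\le C_k't^{-k}(b_++W^3)^{k+2}.\tag{30}$$

Only the top mode remains. Let $\gamma$ be the law of independent centred Gaussians $\hat x=(x_2,\dots,x_N)$ with variances $D_j$, and put
$$p_*=\gamma(|\hat x|^2\ge n).$$
On the hemisphere $x_1>0$, parametrized by $\hat x$, we have $d\mu\propto d\gamma/x_1$.

**Lemma 7.** *Fix $\epsilon\in(0,1)$ and let $M=t^{\epsilon/20}$. If $b_++W^3\le M$, $g\le M$ and $p_*\ge t^{-1+\epsilon}$, then $c_N(t)\le C_{k,\epsilon}t^{-k}$ for every $k$.*

*Proof.* By (30) it suffices to treat $c^{(1)}$. If $g\le M^{-2}$, use (29) with $j=2$ and $r=M^2$. Since $\mu(x_1^2>M^2)=O(M^{-k})$ for every $k$, (28) gives the claim.

Otherwise all $D_j\le M^2$. Let $q=x_1^2+\sum_{j\ge2}D_jx_j^2$. By (26) and (27), $\|q\|_k\le C_kM^5$, so $\mu(q\ge M^6)=O(M^{-k})$. Also $|\nabla q|^2\le4M^2q$. We can thus choose a smooth cutoff $0\le\chi\le1$, even in $x_1$, such that:

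- $\chi=1$ if $x_1^2\ge1/M$ and $q\le M^6$;
- $\chi=0$ if $x_1^2\le1/(4M)$ or $q\ge2M^6$;
- $|\nabla\chi|^2\le CM1_{x_1^2\le1/M}+C1_{q\ge M^6}$.

Let $f$ be odd in $x_1$. View $F=f\chi$ on the hemisphere as a function of $\hat x$, extended by zero outside the ball $|\hat x|^2<n$. Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$p_*\int F^2d\gamma\le\operatorname{Var}_\gamma F\le\int\sum_{j\ge2}D_j(\partial_jF)^2\,d\gamma.$$
In terms of the spherical gradient, $\partial_jF=(\nabla F)_j-(x_j/x_1)(\nabla F)_1$. So the last integrand is at most
$$2(M^2+q/x_1^2)|\nabla F|^2\le CM^7|\nabla F|^2.$$
On the support of $\chi$, the density $d\gamma/d\mu$ varies by a factor at most $CM^4$. Hence $p_*\|f\chi\|_2^2\le CM^{11}\mathcal E(f\chi)$.

By (29), $\langle f^21_{x_1^2\le1/M}\rangle\le2\mathcal E(f)/M$. By Cauchy–Schwarz, $\langle f^21_{q\ge M^6}\rangle=O(M^{-k})\|f\|_4^2$. These bounds control both $\mathcal E(f\chi)$ and the region $\chi\ne1$. We obtain, for every $k$,
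$$\|f\|_2^2\le CM^{11}p_*^{-1}\mathcal E(f)+O(t^{-k})\|f\|_4^2.$$
Since $M^{11}/p_*\le t^{1-9\epsilon/20}$, (28) concludes the proof. ∎

### 4.3. The cost of a detached eigenvalue

Assume (10) from now on, and put $\ell=\ln t$. Then
$$\Lambda^{3/2}+b_+\Lambda\le C\ell,\qquad b_-^2\le(1-c)\Lambda.\tag{31}$$
For $b\ge0$ this is immediate from (9). For $b<0$ it follows from $|b|^3\le C\ell$ and
$$\tfrac13\Lambda^{3/2}-\tfrac12|b|\Lambda\le\ell\le\tfrac12(\Lambda-b^2)\sqrt\Lambda.$$

By (A2), fix $K\ge3$ such that $\mathbb P(L>K\Lambda)\le e^{-3\Lambda^{3/2}}$ for large $N$. Fix a small $\theta>0$, and put $\eta=\theta\Lambda$ and $\tilde a=\max(a,-\eta/2)$. All statements below hold for large $N$. Constants multiplying $\theta$ do not depend on $\theta$.

Lemma B of the Appendix defines a class of *good* configurations $\omega$ of $N-1$ points in $[-K\Lambda,\infty)$. A good configuration has $o(\Lambda^{3/2})$ points below $-\eta/2$ and at least two points below $\eta$. Uniformly for $\eta\le v\le K\Lambda$, it satisfies
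$$\Psi(v):=N^{1/3}-\sum_{a\in\omega}\frac1{\tilde a+v}=\sqrt v+o(\sqrt\Lambda),\qquad\Psi'(v)=o(1).\tag{32}$$
Let $\mathcal G$ be the event that $\{a_2,\dots,a_N\}$ is good. Lemma B also gives $\mathbb P(\mathcal G^c)\le2e^{-3\Lambda^{3/2}}$.

**Lemma 8.** *For fixed $l\in[\frac12,2]$,*
$$\mathbb P(L>l\Lambda\ \text{ or }\ \mathcal G^c)\le e^{-(\frac23l^{3/2}-C\theta)\Lambda^{3/2}},\tag{33}$$
$$\mathbb P\big(\mathcal G,\ a_2\ge-\eta/2,\ l\Lambda\le L\le l\Lambda+\eta\big)\ge e^{-(\frac23l^{3/2}+C\theta)\Lambda^{3/2}}.\tag{34}$$

The constant $2/3$ is the known Tracy–Widom tail constant [10]. We include a proof, based on moving one eigenvalue as in [3], because we also need to control the rest of the spectrum.

*Proof.* Label the eigenvalues at random. Given the other points $\omega$, a tagged point lies at $-v$ with density proportional to
$$\mathcal D(v)=e^{-N^{1/3}v-v^2/(4N^{1/3})}\prod_{a\in\omega}|a+v|.$$
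Define $\tilde{\mathcal D}$ with $\tilde a$ in place of $a$. For good $\omega$, (32) and $\Lambda=o(N^{2/3})$ give
$$\ln\tilde{\mathcal D}(v)=\text{const}-\tfrac23v^{3/2}+o(\Lambda^{3/2})\qquad(\eta\le v\le K\Lambda).$$

The ratio $\mathcal D/\tilde{\mathcal D}$ is a product of $o(\Lambda^{3/2})$ factors $|a+v|/(v-\eta/2)$. Each is at most $2K/\theta$ on this interval. The logarithm of each has mean at least $-C$ over $[\eta,2\eta]$. Jensen's inequality therefore gives
$$\int_{l\Lambda}^{K\Lambda}\mathcal D\le e^{-(\frac23l^{3/2}-C\theta)\Lambda^{3/2}}\int_\eta^{2\eta}\mathcal D.$$
Integrate over good $\omega$ and sum over the label. The left side then dominates $\mathbb P(\mathcal G,\ l\Lambda\le L\le K\Lambda)$. The integral on the right becomes the expected number of points in $[-2\eta,-\eta]$ whose removal leaves a good configuration. That number is at most $\Lambda^{3/2}$, which proves (33).

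For (34), start from the event $\mathcal G\cap\{|L|\le\eta/2\}$, whose probability tends to one. On it $a_2\ge-\eta/2$, so $\mathcal D=\tilde{\mathcal D}$ for $\omega=\{a_2,\dots,a_N\}$. The function $\ln\mathcal D$ is concave on $v>-a_2$, with slope at least $-2\sqrt\eta$ at $\eta$. Hence $\mathcal D(L)\le e^{3\eta^{3/2}}\mathcal D(\eta)$. Comparing with the values of $\mathcal D$ on $[l\Lambda,l\Lambda+\eta]$ and integrating over $\omega$ gives (34). ∎

### 4.4. The barrier

**Lemma 9.** *Let $\theta$ be sufficiently small.*

*(a) If $l<1$ is close enough to $1$, then $p_*\ge t^{-l-C\theta}$ on $\mathcal G\cap\{L\le l\Lambda\}$.*

*(b) If $1<l\le2$, then on the event in (34),*
$$\mu(|x_1|\le1)\le t^{-l+C\theta},\qquad\langle|x_1|\rangle^2\ge c\,(b_++\sqrt\Lambda).$$

*Proof.* Let $Y_v=\sum_{j\ge2}\xi_j^2/(\tilde a_j+v)$, with independent standard Gaussians $\xi_j$. By (32), $Y_v$ has mean $n-b-\Psi(v)$ and variance $o(1)$. Its densities $\varphi_v$ are exponential tilts of one another:
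$$\varphi_v(y)=\varphi_z(y)\exp\Big(-\frac12\int_z^v(b+\Psi)+\frac12(v-z)(n-y)\Big).\tag{35}$$
Choose $z=b_-^2+\eta$. By (31) and (32), we have $z<l\Lambda$ and
$$0<z\,(b+\Psi(z))\le C\theta\ell,\qquad\frac12\int_z^v(b+\Psi)=\mathcal B(v)+O(\theta\ell)\quad(z\le v\le K\Lambda).\tag{36}$$
For $j=2,3$ we have $z/2\le\tilde a_j+z\le2z$. Finally, $\mathcal B$ is convex and vanishes at $0$. So $\mathcal B(l\Lambda)\le l\ell$ for $l<1$, and $\mathcal B(l\Lambda)\ge l\ell$ for $l>1$.

(a) The terms $j\ge3$ of $Y_z$ have total mean $n-d$, where $d=b+\Psi(z)+o(1)$. Their sum is within $1$ of this mean with probability at least $1/2$. By (36), the term $j=2$ lies in $[d+1,d+2]$ with probability at least $ce^{-2z(d+2)}\ge t^{-C\theta}$. Thus
$$\operatorname{Prob}(n\le Y_z\le n+3)\ge t^{-C\theta}.$$
Since $\Lambda=o(\ell)$, (35) and (36) give $\operatorname{Prob}(Y_{l\Lambda}\ge n)\ge t^{-l-C\theta}$. This is a lower bound for $p_*$, because $D_j\ge1/(\tilde a_j+l\Lambda)$.

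(b) Here $\tilde a_j=a_j$ for $j\ge2$, so $x_1^2$ has density $\mathcal Z^{-1}w^{-1/2}\varphi_L(n-w)$ on $w>0$ under $\mu$. The sum of the terms $j=2,3$ of $Y_z$ has density at most $z$. Hence $\varphi_z\le z$. By (35) and (36), the range $w\le1$ contributes at most $t^{-l+C\theta}$ to $\mathcal Z$.

By Chebyshev's inequality, the range $w>1$ contributes an amount comparable to $(b+\Psi(L))^{-1/2}$. By (31) and (32),
$$b+\Psi(L)\asymp b_++\sqrt\Lambda=O(\ell).$$
The first claim follows. The second follows from $\langle|x_1|\rangle=\operatorname{Prob}(Y_L<n)/\mathcal Z$. ∎

### 4.5. Correlation function

We now prove Theorem 2. By (31), a quantity which is $O(t^{-k})$ for every $k$ is negligible in (11). This applies to the disorder average of (30). It also applies to $\mathbb P(b_++W^3>t^{\epsilon/20})$ for any fixed $\epsilon>0$.

*Upper bounds.* Take $l<1$ close to $1$, put $\epsilon=(1-l)/2$, and take $\theta$ small. On $\mathcal G\cap\{L\le l\Lambda\}$ we have $g\le2\Lambda$, and Lemma 9(a) gives $p_*\ge t^{-1+\epsilon}$. By Lemma 7 and (33), $c_N(t)=O(t^{-k})$ for every $k$, outside an event of probability at most
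$$2e^{-(\frac23l^{3/2}-C\theta)\Lambda^{3/2}}.$$
On that event use $c^{(1)}\le\langle x_1^2\rangle\le C(1+b_+)W^3$, and apply Hölder's inequality with a high moment of $W$. Letting $\theta\to0$ and $l\to1$ gives both upper bounds in (11).

*Lower bounds.* Take $l>1$ close to $1$, put $\epsilon=(l-1)/2$, and take $\theta$ small. Work on the event in (34), with the negligible event $b_++W^3>t^{\epsilon/20}$ removed. By Lemma 9(b), $\delta:=\mu(|x_1|\le1)\le t^{-1-\epsilon}$.

Let $f=\max(-1,\min(x_1,1))$. Then $\|f\|_2\le1$, and the spectral theorem gives $\|f-P_{t/2}f\|_2^2\le t\,\mathcal E(f)\le t\delta$. Consequently
$$\sqrt{c_N(t)}\ge\|P_{t/2}x_1\|_2\ge\langle x_1P_{t/2}f\rangle\ge\langle|x_1|\rangle-\delta-\|x_1\|_2\sqrt{t\delta}=\langle|x_1|\rangle-o(1).$$
So $c_N(t)\ge c\,(b_++\sqrt\Lambda)$ on this event. Using (34) and letting $\theta\to0$ and $l\to1$ proves Theorem 2. ∎

### 4.6. Response function and exponents

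We finally prove Corollary 3. Integration in (9) gives
$$6\ell=2\Lambda^{3/2}+3b\Lambda+b_-^3.$$
In case (b) this yields $\Lambda\sim2\ell/b$. Since $b/n=1-T$, (14) follows from (11). In case (a) it yields $\Lambda\sim w^2\ell^{2/3}$, and so $\overline{c_N(t)}=t^{-\alpha+o(1)}$.

In equilibrium $r_N(t)=\sum_i\langle\nabla x_i\cdot\nabla P_tx_i\rangle=-c_N'(t)$. By the spectral theorem this function is positive and decreasing. Hence, for fixed $\delta>0$,
$$t^{-1-\delta}\Big(\overline{c_N(t)}-\overline{c_N(t^{1+\delta})}\Big)\le\overline{r_N(t)}\le\frac2t\,\overline{c_N(t/2)}.$$
Apply Theorem 2 at the three times. Passing from $t$ to $t^{1+\delta}$ replaces $6$ by $6(1+\delta)$ in (13), which strictly increases $w$. The subtracted term is therefore negligible. Letting $\delta\to0$ gives $\overline{r_N(t)}=t^{-\alpha-1+o(1)}$. ∎

## 5. Conclusion

The crossover at time $N^{2/3}$ found in [4] persists in the critical window, where it is described by the stochastic equation (7). At later times the averaged stationary correlation is carried by rare samples with a detached top eigenvalue. The single formula (11) covers the spin glass phase and the critical point, where it gives the exponents $2$ and $3$.

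We have not determined the prefactors hidden in the $o(1)$ terms. The late time exponents are proved only in the stationary regime, and their validity at a fixed waiting time after the quench remains open.

## Appendix. The edge of the spectrum

Let $S^{\rm sc}_N(\zeta)$ be the semicircle approximation of $S_N(\zeta)$. For $|\zeta|\le N^{2/3}$,
$$S^{\rm sc}_N(\zeta)=\sqrt\zeta\,\sqrt{1+\zeta N^{-2/3}/4}-\zeta N^{-1/3}/2=\sqrt\zeta+O(|\zeta|N^{-1/3}).$$
Besides the edge convergence [10], we use two published estimates. The first is the local law of Bourgade, Mody and Pain [12, Theorem 1.1 and Remark 1.3]. In our units it gives
$$\overline{|S_N(\mathrm im)-S^{\rm sc}_N(\mathrm im)|^q}\le(C\sqrt q/m)^q\qquad(q\ge1,\ 0<m\le cN^{2/3}).\tag{A1}$$
The second is the bound of Ledoux and Rider [13, Theorem 1], completed by Gaussian concentration for $v>2N^{2/3}$:
$$\mathbb P(|a_1|\ge v)\le Ce^{-v^{3/2}/C}\qquad(v\ge0).\tag{A2}$$

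**Lemma A.** *Every sequence of sizes has a subsequence along which the spectra can be coupled so that, almost surely:*

1. *$a_i\to a_i^\infty$ for each $i$, and $S_N\to S$ off the poles, with $S$ given by (5);*
2. *for some finite $z_0$, $a_i+z_0\asymp i^{2/3}$ uniformly in $i\le N$ and large $N$.*

*Proof.* Let $\Xi_N$ be the maximum of $\sqrt m\,|S_N(\mathrm im)-S^{\rm sc}_N(\mathrm im)|$ over integers $1\le m\le cN^{2/3}$. By (A1), $\overline{\Xi_N^4}\le C$. By tightness and Skorokhod's theorem, we may assume that each $a_i$, together with $S_N(\mathrm i)$, $\Xi_N$ and $\|J\|$, converges almost surely.

It follows that $\operatorname{Im}S_N(\mathrm im)=\sum_jm/(a_j^2+m^2)$ lies between $\sqrt m/2$ and $\sqrt m$ for $m_0\le m\le c'N^{2/3}$. The upper bound gives $\#\{|a_j|\le m\}\le Cm^{3/2}$ for all $m\ge1$. The points with $|a_j|>Mm$ thus contribute at most $C\sqrt{m/M}$ to the sum. For a large fixed $M$, the lower bound then gives $\#\{|a_j|\le Mm\}\ge m^{3/2}/4$ in the same range of $m$. Since $a_1$ and $\|J\|$ are bounded, property 2 follows.

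The series for $S_N(\zeta)-S_N(\mathrm i)$ now converges by dominated convergence. The limit satisfies $S(\mathrm im)-\sqrt{\mathrm im}\to0$ along the integers, which is (5). In particular $S$ is a function of $(a_i^\infty)$, so the limit laws do not depend on the subsequence. ∎

With $\Lambda,K,\eta$ as in Section 4.3, put $S_\omega(\zeta)=N^{1/3}-\sum_{a\in\omega}(a+\zeta)^{-1}$. Call $\omega$ *good* if $\min\omega\ge-K\Lambda$ and $|S_\omega(\mathrm im)-S^{\rm sc}_N(\mathrm im)|\le1$ for all integers $m\in[\Lambda,2\Lambda]$.

**Lemma B.** *For large $N$, $\mathbb P(\mathcal G^c)\le2e^{-3\Lambda^{3/2}}$. Uniformly over good configurations, there are $o(\Lambda^{3/2})$ points below $-\eta/2$, there are at least two points below $\eta$, and (32) holds.*

*Proof.* Removing one point changes $S_N(\mathrm im)$ by at most $1/\Lambda$. By (A1) with $q=c\Lambda^2$, the second condition for goodness fails with probability at most $C\Lambda e^{-c\Lambda^2}$. The first fails only if $L>K\Lambda$. This bounds $\mathbb P(\mathcal G^c)$.

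Take any sequence of good configurations. The functions $F(\zeta)=\Lambda^{-1/2}S_\omega(\Lambda\zeta)$ map the upper half plane to itself, so they form a normal family. Every limit equals $\sqrt\zeta$ on $[\mathrm i,2\mathrm i]$, hence everywhere. Therefore
$$\nu=\Lambda^{-3/2}\sum_{a\in\omega}\delta_{a/\Lambda}\ \longrightarrow\ \pi^{-1}\sqrt{a_+}\,da$$
vaguely, which gives the two counts.

The total mass $\operatorname{Im}F(\mathrm i)$ of $\nu(da)/(1+a^2)$ converges to the mass $2^{-1/2}$ of its limit. So this measure converges weakly. Now, for $\theta\le v\le K$,
$$\Lambda^{-1/2}\Psi(\Lambda v)=F(\mathrm i)+\int\Big(\frac1{a+\mathrm i}-\frac1{\max(a,-\theta/2)+v}\Big)\nu(da).$$
The integrand is continuous and $O((1+a^2)^{-1})$ on $[-K,\infty)$. The right side therefore tends to $\sqrt v$, uniformly by monotonicity. In the same way $\sqrt\Lambda\,\Psi'(\Lambda v)$ stays bounded. This proves (32). ∎
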